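# Convexity in Hamilton-Jacobi Theory by Way of Moreau Envelopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rockafellar and Wolenski proved a subgradient Hamilton-Jacobi equation for value functions generated by a convex initial cost and a jointly convex, time-independent Lagrangian, both lower semicontinuous and extended-real-valued, under two growth conditions. A short proof is given here under the same hypotheses. It uses neither duality nor Hamiltonian trajectories, and comes down to differentiating a Moreau envelope in time. Their method of characteristics and their conjugacy theorem are then obtained from the classical Euler-Lagrange equation.

**Keywords.** Value functions, Hamilton-Jacobi equations, subgradients, Moreau envelopes, convex problems of Bolza.

**AMS subject classification.** 49L25, 49N15.

## 1. Introduction

An initial cost $g:\mathbb R^n\to(-\infty,\infty]$ and a Lagrangian $L:\mathbb R^n\times\mathbb R^n\to(-\infty,\infty]$ assign to each arc (absolutely continuous function) $x:[0,\tau]\to\mathbb R^n$ the cost

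$$J_\tau(x):=g(x(0))+\int_0^\tau L(x(t),\dot x(t))\,dt .$$

The associated value function and Hamiltonian are

$$V(\tau,\xi):=\inf\{J_\tau(x)\mid x(\tau)=\xi\},\qquad H(x,y):=\sup_v\{\langle v,y\rangle-L(x,v)\}.$$

We write $V_\tau=V(\tau,\cdot)$, so that $V_0=g$.

For convex $g$ and $L$ satisfying the hypotheses in §2, Rockafellar and Wolenski [1] determined all subgradients of $V$ at positive times. They are the pairs $(-H(\xi,\eta),\eta)$ with $\eta\in\partial V_\tau(\xi)$, and every one of them is regular. This is true even though $V$ need not be convex in $(\tau,\xi)$ and its effective domain may have no interior.

The proof in [1] differentiates along a Hamiltonian trajectory through $(\xi,\eta)$. That trajectory comes from a method of characteristics, which comes from conjugacy with a dual value function. The conjugacy rests in turn on the existence and duality theory for problems of Bolza [4] and on semigroups of convex bifunctions [5]. Local existence for the Hamiltonian inclusion and the constancy of $H$ along its solutions [3] are needed as well. The duality route is also followed in the recent discrete-time version of the method of characteristics [6]. Penot [7] reports a derivation of the main result of [1] under partial convexity, from general results on subdifferentials of value functions. Only the abstract of [7] was available to me, so no detailed comparison with it is made.

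The proof given here has two steps. The first is that every regular subgradient $(\sigma,\eta)$ of $V$ satisfies $\sigma+H(\xi,\eta)=0$. This is ordinary dynamic programming, in the pattern of Barron and Jensen [8], Frankowska [9], and Dal Maso and Frankowska [10]. The hard part of the theorem is to show that regular subgradients *exist* above every $\eta\in\partial V_\tau(\xi)$. The second step deduces this from the first by considering

$$m(t)=\min_z\{V(t,z)+\tfrac12|z-u|^2\},\qquad u=\xi+\eta .$$

Convexity makes the minimizer unique and hence continuous in $t$. The first step then leaves just one candidate for a regular subgradient of $m$ at each time, and that candidate varies continuously. This forces $m$ to be differentiable. The smooth function $m(t)-\frac12|z-u|^2$ now touches $V$ from below at $(\tau,\xi)$, and its gradient is the subgradient required.

The devices involved are familiar. The parameter $u=\xi+\eta$ is Minty's and appears also in [1; §6], and inf-convolution is a standard tool for Hamilton-Jacobi equations, as in [8]. What is offered here is their use to bypass the adjoint arc.

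The proof of the Hamilton-Jacobi theorem is complete at the end of §4. In §5, which is independent of §4, we also reprove the characteristics and conjugacy theorems of [1], without appeal to Bolza duality theory. The idea there of smoothing a convex Lagrangian and passing to the limit is known from the work of Barbu; see [11].

## 2. Hypotheses and Main Results

We use the hypotheses of [1] unchanged. Here "lsc" means lower semicontinuous, and $s_+=\max\{s,0\}$.

**Basic Assumptions.**

(A0) *$g$ is proper, lsc and convex.*

(A1) *$L$ is proper, lsc and jointly convex.*

(A2) *For some $\rho$ and all $x$, the set $F(x):=\{v\mid L(x,v)<\infty\}$ is nonempty and lies within distance $\rho(1+|x|)$ of the origin, in the sense that $\operatorname{dist}(0,F(x))\le\rho(1+|x|)$.*

(A3) *$L(x,v)\ge\theta\big((|v|-\alpha|x|)_+\big)-\beta|x|$ for all $x,v$, where $\alpha,\beta$ are constants and $\theta$ is a proper nondecreasing function on $[0,\infty)$ with $\theta(s)/s\to\infty$ as $s\to\infty$.*

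**Theorem 2.1** (convexity and epi-continuity; [1; Theorem 2.1]). *Under (A0)–(A3), each $V_\tau$, $\tau\ge0$, is proper and convex, and $V$ is lsc on $[0,\infty)\times\mathbb R^n$. Moreover, whenever $\tau^\nu\to\tau$ in $[0,\infty)$ and $\xi\in\mathbb R^n$, there exist $\xi^\nu\to\xi$ with*

$$\limsup_\nu V(\tau^\nu,\xi^\nu)\le V(\tau,\xi).\tag{2.1}$$

*Thus $V_\tau$ is epi-continuous in $\tau$.*

Let $f$ be finite at $z$. A vector $y$ is a *regular subgradient*, $y\in\hat\partial f(z)$, if

$$f(z')\ge f(z)+\langle y,z'-z\rangle+o(|z'-z|).$$

It is a *subgradient*, $y\in\partial f(z)$, if it is a limit of vectors $y^\nu\in\hat\partial f(z^\nu)$ with $z^\nu\to z$ and $f(z^\nu)\to f(z)$. Both sets are empty where $f=\infty$. For convex $f$, both equal the subdifferential of convex analysis.

The main theorem is the following.

**Theorem 2.2** (Hamilton-Jacobi equation; [1; Theorem 2.5]). *Under (A0)–(A3), for $\tau>0$ and any $\xi$, these conditions are equivalent:*

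(a) $(\sigma,\eta)\in\partial V(\tau,\xi)$;

(b) $(\sigma,\eta)\in\hat\partial V(\tau,\xi)$;

(c) $\eta\in\partial V_\tau(\xi)$ *and* $\sigma=-H(\xi,\eta)$.

Convexity of $L$ in $v$ alone would not suffice for this equivalence. For $n=1$, $g=0$ and $L(x,v)=\frac12v^2-|x|$, one finds $V(\tau,\xi)=-\tau|\xi|-\tau^3/6$, which has subgradients at $(\tau,0)$ but no regular ones.

For the last theorem, let $f^*$ denote the convex conjugate of $f$, and put $\tilde L(y,w):=L^*(w,y)$. Define $\tilde J_\tau$ and $\tilde V_\tau$ like $J_\tau$ and $V_\tau$, with $(g^*,\tilde L)$ in place of $(g,L)$. A *Hamiltonian trajectory* is a pair of arcs satisfying

$$\dot x(t)\in\partial_yH(x(t),y(t)),\qquad \dot y(t)\in\partial_x[-H](x(t),y(t))\qquad\text{for a.e. }t .$$

**Theorem 2.3** (characteristics and conjugacy; [1; Theorems 2.4, 5.1]). *Under (A0)–(A3), the following hold for each $\tau\ge0$.*

(a) *$\eta\in\partial V_\tau(\xi)$ if and only if some Hamiltonian trajectory on $[0,\tau]$ with $y(0)\in\partial g(x(0))$ ends at $(\xi,\eta)$.*

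(b) *$V_\tau$ and $\tilde V_\tau$ are conjugate to each other.*

Besides textbook real and functional analysis, the proofs use the following facts; see [2], [12].

- A finite concave-convex function on $\mathbb R^n\times\mathbb R^n$ is continuous [2; Theorem 35.1].
- If $f$ is proper, lsc and convex, then so is $f^*$, and $f^{**}=f$. One has $f(z)+f^*(y)\ge\langle z,y\rangle$, with equality if and only if $y\in\partial f(z)$, or equivalently $z\in\partial f^*(y)$.
- For such $f$, the *Moreau envelope* $e_\varepsilon f(u):=\min_z\{f(z)+|z-u|^2/(2\varepsilon)\}$ is finite and convex, has a Lipschitz gradient, and increases to $f$ as $\varepsilon\searrow0$. For $\varepsilon=1$, the minimizer is the unique $z$ with $u-z\in\partial f(z)$, and $(e_1f)^*=f^*+\frac12|\cdot|^2$.

## 3. Consequences of the Growth Conditions

We may take $\alpha,\beta\ge0$. By (A3), for every $r\ge0$ there is $c_r\ge0$ such that

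$$L(x,v)\ge r\,(|v|-\alpha|x|)_+-\beta|x|-c_r\qquad\text{for all }x,v.\tag{3.1}$$

Taking $r=|y|$ shows that $H(x,y)<\infty$, and (A2) gives $H>-\infty$. The function $H$ is convex in $y$. It is concave in $x$, because $-H(\cdot,y)$ is a partial infimum of a convex function. Hence $H$ is continuous.

The first lemma extracts from (A2) arcs of finite cost with any admissible initial velocity.

**Lemma 3.1** (continuation). *Let $v\in F(\xi)$ and $T>0$. There are a $\mathcal C^1$ arc $x$ on $[0,T]$ and a constant $C$ such that*

$$x(0)=\xi,\qquad \dot x(0)=v,\qquad L(x(t),\dot x(t))\le L(\xi,v)+Ct .$$

**Proof.** Let $R\ge1$, and let $i$ index the $2n$ signed coordinate unit vectors $d_i$. By (A2) we can choose $v_i\in F(\xi+Rd_i)$ with $|v_i-v|\le KR$, where $K$ does not depend on $R$. Put $\lambda_i(z)=\langle z-\xi,d_i\rangle_+/R$ and solve

$$\dot x=v+\sum_i\lambda_i(x)(v_i-v),\qquad x(0)=\xi .$$

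The right side is Lipschitz in $x$ with constant $2nK$. So the solution exists on $[0,T]$ and satisfies $|x(t)-\xi|\le Mt$, where $M=|v|e^{2nKT}$ does not depend on $R$.

Fix $R\ge nMT$. Then $\sum_i\lambda_i(x(t))\le nMt/R\le1$, and therefore

$$(x,\dot x)=\Big(1-\sum_i\lambda_i(x)\Big)(\xi,v)+\sum_i\lambda_i(x)\,(\xi+Rd_i,\,v_i)$$

is a convex combination. The convexity of $L$ gives the estimate. □

The second lemma is Tonelli's direct method; compare [10; Proposition 3.1]. Identify an arc $x$ with $(x(0),\dot x)\in\mathbb R^n\times\mathcal L^1$, and let $\|x\|$ be its maximum norm. Under (A0) and (A1), $L$ has an affine minorant. Hence $J_t$ is well defined and convex, and it is norm-lsc by Fatou's lemma. Being convex, it is also weakly lsc.

**Lemma 3.2** (compactness). *Assume only (A0), (A1) and (3.1), and let $T>0$.*

(a) *There is $C$ such that $J_t(x)\ge\|x\|-C(1+|x(t)|)$ for all $t\in[0,T]$ and all arcs $x$ on $[0,t]$.*

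(b) *Let $t^\nu\to t$ in $[0,T]$. Let $x^\nu$ be arcs on $[0,t^\nu]$, extended as constants to $[0,T]$, with $x^\nu(t^\nu)$ bounded and $J_{t^\nu}(x^\nu)$ bounded above. Then a subsequence converges weakly and uniformly to an arc $x$, and along it $J_t(x)\le\liminf_\nu J_{t^\nu}(x^\nu)$.*

**Proof.** For an arc $x$ on $[0,t]$, put $\kappa=(|\dot x|-\alpha|x|)_+$, and let $E\subset[0,t]$ be measurable. Apply (3.1) with parameter $r$ on $E$ and with parameter $0$ off $E$, and bound $g$ below by an affine function. This gives

$$r\int_E\kappa\le J_t(x)+b(1+\|x\|)+c_r\operatorname{meas}E,\tag{3.2}$$

with $b\ge0$ depending only on $g$, $L$ and $T$. Since $|\dot x|\le\alpha|x|+\kappa$, Gronwall's inequality, run backward from $t$, gives

$$\|x\|\le e^{\alpha T}\Big(|x(t)|+\int_0^t\kappa\Big).$$

Multiply this by $1+b$, and use (3.2) with $E=[0,t]$ and $r=(1+b)e^{\alpha T}$. The result is (a).

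In (b), the norms $\|x^\nu\|$ are bounded by (a). Thus (3.2) yields, for a fixed constant $M$ and every $r>0$,

$$\int_E|\dot x^\nu|\le M/r+(M+c_r/r)\operatorname{meas}E .$$

The derivatives are therefore uniformly integrable. The Dunford-Pettis and Arzelà-Ascoli theorems provide the convergent subsequence.

Along all these arcs, $L\ge-M'$ for a constant $M'$. For $s\in[0,t)$, or for $s=0$ if $t=0$, weak lower semicontinuity gives

$$J_s(x)\le\liminf_\nu J_s(x^\nu)\le\liminf_\nu J_{t^\nu}(x^\nu)+M'(t-s).$$

Let $s\nearrow t$ to finish. □

**Proof of Theorem 2.1.** The convexity of $V_\tau$ follows from that of $J_\tau$. Lemma 3.2(a) gives

$$V(t,\xi)\ge-C(1+|\xi|)\qquad\text{for }t\in[0,T].\tag{3.3}$$

Lemma 3.2(b), applied to minimizing sequences, shows that an optimal arc exists wherever $V$ is finite. Applied to optimal arcs, it shows that $V$ is lsc. So far only (A0), (A1) and (3.1) have been used. Lemma 3.1, started at a point where $g$ is finite, shows that $V_\tau\not\equiv\infty$.

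For (2.1) we may suppose that $V(\tau,\xi)$ is finite. Take any $v\in F(\xi)$. Follow an optimal arc to $\xi$ on $[0,\tau]$, and continue it on $[\tau,\tau+1]$ by Lemma 3.1 with initial velocity $v$. Call the result a *test arc* at $(\tau,\xi)$ with velocity $v$. It has finite cost, and

$$V(t,x(t))-V(\tau,\xi)\le J_t(x)-J_\tau(x)=\int_\tau^tL(x,\dot x)\,ds\qquad\text{for all }t\in[0,\tau+1].\tag{3.4}$$

The integral tends to $0$ as $t\to\tau$, so (2.1) holds with $\xi^\nu=x(\tau^\nu)$. □

## 4. The Hamilton-Jacobi Equation

We start with the dynamic programming step.

**Proposition 4.1** (equation for regular subgradients). *If $\tau>0$ and $(\sigma,\eta)\in\hat\partial V(\tau,\xi)$, then $\sigma+H(\xi,\eta)=0$.*

**Proof.** Let $x$ be a test arc at $(\tau,\xi)$ with velocity $v\in F(\xi)$, and let $\varepsilon>0$. By (3.4), for all $t$ near $\tau$,

$$\int_\tau^tL(x,\dot x)\,ds\ \ge\ \sigma(t-\tau)+\langle\eta,x(t)-\xi\rangle-\varepsilon|t-\tau|-\varepsilon|x(t)-\xi|.\tag{4.1}$$

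Divide by $t-\tau>0$, and let $t\searrow\tau$ and then $\varepsilon\searrow0$. By the estimate in Lemma 3.1, $L(\xi,v)\ge\sigma+\langle\eta,v\rangle$. As $v\in F(\xi)$ is arbitrary, $\sigma+H(\xi,\eta)\le0$.

For $t<\tau$, choose a unit vector $d_t$ with $|x(t)-\xi|=\langle d_t,\xi-x(t)\rangle$. Then (4.1) becomes

$$0\le\int_t^\tau\big[\sigma+\varepsilon+\langle\eta+\varepsilon d_t,\dot x\rangle-L(x,\dot x)\big]ds\le\int_t^\tau\big[\sigma+\varepsilon+H(x(s),\eta+\varepsilon d_t)\big]ds .$$

Divide by $\tau-t$, and let $t\nearrow\tau$ and then $\varepsilon\searrow0$. The continuity of $H$ gives $\sigma+H(\xi,\eta)\ge0$. □

Next comes an elementary case of the subgradient criteria for constancy in nonsmooth analysis [13].

**Lemma 4.2** (constancy). *If $q:(0,\infty)\to\mathbb R$ is continuous and $\hat\partial q(t)\subset\{0\}$ for all $t$, then $q$ is constant.*

**Proof.** For $s\ne0$, the function $q(t)-st$ has no local minimum. So on any interval $[a,b]$, its minimum is attained at an endpoint. Letting $s\to0$ extends this to $s=0$. Taking $s$ to be the slope of the chord over $[a,b]$ shows that $q$ is concave. Hence $q$ is locally Lipschitz and differentiable almost everywhere. Its derivative is a regular subgradient and so vanishes. □

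Now fix $u\in\mathbb R^n$. By Theorem 2.1, the minimum

$$m(t):=\min_z\{V(t,z)+\tfrac12|z-u|^2\}$$

is attained at a unique point $p(t)$. We have $V(t,z)\ge m(t)-\frac12|z-u|^2$ everywhere, with equality at $(\tau,p(\tau))$. Consequently, for $\tau>0$,

$$\sigma\in\hat\partial m(\tau)\quad\Longrightarrow\quad(\sigma,\,u-p(\tau))\in\hat\partial V(\tau,p(\tau)).\tag{4.2}$$

**Proposition 4.3** (time derivative of the envelope). *The function $m$ is differentiable on $(0,\infty)$, with $m'(t)=-H(p(t),u-p(t))$.*

**Proof.** We first check that $m$ and $p$ are continuous. Let $t^\nu\to\tau$. By (2.1) with $\xi=p(\tau)$, we have $\limsup_\nu m(t^\nu)\le m(\tau)$. By (3.3), the sequence $p(t^\nu)$ is then bounded. Since $V$ is lsc, any cluster point $z$ satisfies

$$V(\tau,z)+\tfrac12|z-u|^2\le\limsup_\nu m(t^\nu)\le m(\tau),$$

so $z=p(\tau)$. Thus $p(t^\nu)\to p(\tau)$, and lower semicontinuity gives $m(t^\nu)\to m(\tau)$.

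It follows that $h(t):=H(p(t),u-p(t))$ is continuous. By (4.2) and Proposition 4.1, $\hat\partial m(t)\subset\{-h(t)\}$ for all $t>0$. Lemma 4.2 therefore applies to $m(t)+\int_1^th(s)\,ds$, and this function is constant. □

**Proof of Theorem 2.2.**

(c) ⇒ (b). Take $u=\xi+\eta$. Since $u-\xi\in\partial V_\tau(\xi)$, we have $p(\tau)=\xi$. Proposition 4.3 gives $m'(\tau)=-H(\xi,\eta)=\sigma$, and (4.2) gives (b).

(b) ⇒ (a). This is immediate from the definitions.

(a) ⇒ (c). Take $(\sigma^\nu,\eta^\nu)\in\hat\partial V(\tau^\nu,\xi^\nu)$ converging to $(\sigma,\eta)$, with $(\tau^\nu,\xi^\nu)\to(\tau,\xi)$ and $V(\tau^\nu,\xi^\nu)\to V(\tau,\xi)$. Proposition 4.1 and the continuity of $H$ give $\sigma=-H(\xi,\eta)$.

Given any $z$, use (2.1) to choose $z^\nu\to z$ with $\limsup_\nu V(\tau^\nu,z^\nu)\le V(\tau,z)$. Since $\eta^\nu$ is a regular subgradient of the convex function $V_{\tau^\nu}$ at $\xi^\nu$,

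$$V(\tau^\nu,z^\nu)\ge V(\tau^\nu,\xi^\nu)+\langle\eta^\nu,z^\nu-\xi^\nu\rangle .$$

In the limit, $V(\tau,z)\ge V(\tau,\xi)+\langle\eta,z-\xi\rangle$. Thus $\eta\in\partial V_\tau(\xi)$. □

## 5. Hamiltonian Dynamics and Duality

Theorem 2.3 is immediate for $\tau=0$. Fix $\tau>0$, and abbreviate $J_\tau,\tilde J_\tau$ to $J,\tilde J$.

The pair $(g^*,\tilde L)$ satisfies (A0) and (A1), and we claim that it satisfies a bound of the form (3.1). For $r\ge0$, take the $2n$ points $x_i=r\sqrt n\,d_i$, and choose $v_i\in F(x_i)$ with $|v_i|\le\rho(1+r\sqrt n)+1$. Then

$$\tilde L(y,w)\ge\max_i\{\langle x_i,w\rangle+\langle v_i,y\rangle-L(x_i,v_i)\}\ge r\big(|w|-\rho\sqrt n\,|y|\big)-(\rho+1)|y|-\tilde c_r$$

for a constant $\tilde c_r$. Combining this with the case $r=0$ proves the claim. Hence Lemma 3.2 applies to $\tilde J$. As in §3, $\tilde V_\tau$ is convex, lsc and nowhere $-\infty$.

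The next lemma is the easy half of Rockafellar's duality theory [3], [4].

**Lemma 5.1** (weak duality). *All arcs $x,y$ on $[0,\tau]$ satisfy*

$$J(x)+\tilde J(y)\ge\langle x(\tau),y(\tau)\rangle .$$

*Equality holds if and only if $(x,y)$ is a Hamiltonian trajectory with $y(0)\in\partial g(x(0))$.*

**Proof.** The left side minus the right side equals

$$\big[g(x(0))+g^*(y(0))-\langle x(0),y(0)\rangle\big]+\int_0^\tau\Big(\big[L(x,\dot x)+H(x,y)-\langle\dot x,y\rangle\big]+\big[\tilde L(y,\dot y)-H(x,y)-\langle x,\dot y\rangle\big]\Big)dt .$$

Now $H(x,\cdot)$ is the conjugate of $L(x,\cdot)$, and $\tilde L(y,\cdot)$ is the conjugate of $-H(\cdot,y)$. So each bracket is nonnegative by Fenchel's inequality. The three brackets vanish exactly when the three subgradient relations hold. □

**Proposition 5.2** (existence of characteristics). *For every $u\in\mathbb R^n$ there is a Hamiltonian trajectory on $[0,\tau]$ with $y(0)\in\partial g(x(0))$ and $x(\tau)+y(\tau)=u$.*

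**Proof.** For $\varepsilon\in(0,1]$, let $L_\varepsilon=e_\varepsilon L$, the envelope being taken in both variables. Let $J^\varepsilon$ be the cost defined by $(g,L_\varepsilon)$. The right side of (3.1) is Lipschitz in $(x,v)$, say with constant $K_r$. Hence $L_\varepsilon$ satisfies (3.1) with $c_r+K_r^2/2$ in place of $c_r$.

*The smoothed problem.* The cost $J^\varepsilon$ is finite on constant arcs in $\operatorname{dom}g$. By Lemma 3.2, some arc $x$ minimizes $J^\varepsilon(x)+\frac12|x(\tau)-u|^2$. The functions $(a,b):=\nabla L_\varepsilon(x,\dot x)$ are integrable, since $\nabla L_\varepsilon$ is Lipschitz. Define

$$y(t)=u-x(\tau)-\int_t^\tau a(s)\,ds .$$

Compare $x$ with $x+\lambda h$, where $h$ is a Lipschitz arc and $\lambda\searrow0$. The convexity of $g$ and the Lipschitz continuity of $\nabla L_\varepsilon$ give

$$\begin{aligned}0&\le g(x(0)+h(0))-g(x(0))+\int_0^\tau\big(\langle a,h\rangle+\langle b,\dot h\rangle\big)dt+\langle x(\tau)-u,h(\tau)\rangle\\&=g(x(0)+h(0))-g(x(0))-\langle y(0),h(0)\rangle+\int_0^\tau\langle b-y,\dot h\rangle\,dt .\end{aligned}$$

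Since $h(0)$ and $\dot h\in\mathcal L^\infty$ can be chosen independently, $b=y$ a.e. and $y(0)\in\partial g(x(0))$. Thus $(\dot y,y)=\nabla L_\varepsilon(x,\dot x)$ a.e., and so

$$L_\varepsilon(x,\dot x)+L_\varepsilon^*(\dot y,y)=\tfrac{d}{dt}\langle x,y\rangle .$$

We have $L^*\le L_\varepsilon^*$ because $L_\varepsilon\le L$. Integrating, and denoting the two arcs by $x_\varepsilon,y_\varepsilon$, we obtain

$$J^\varepsilon(x_\varepsilon)+\tilde J(y_\varepsilon)\le\langle x_\varepsilon(\tau),y_\varepsilon(\tau)\rangle,\qquad x_\varepsilon(\tau)+y_\varepsilon(\tau)=u.\tag{5.1}$$

*The limit.* We have $J^1\le J^\varepsilon$. By Lemma 3.2(a), both $J^1(x_\varepsilon)$ and $\tilde J(y_\varepsilon)$ are at least $-C(1+|x_\varepsilon(\tau)|)$, with $C$ independent of $\varepsilon$. The right side of the inequality in (5.1) is $\langle x_\varepsilon(\tau),u\rangle-|x_\varepsilon(\tau)|^2$. Therefore the endpoints are bounded, and both costs are bounded above.

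By Lemma 3.2(b), along some sequence $\varepsilon\searrow0$, the arcs $x_\varepsilon,y_\varepsilon$ converge weakly and uniformly to arcs $x,y$ with $x(\tau)+y(\tau)=u$. For fixed $\delta\in(0,1]$ we have $J^\delta\le J^\varepsilon$ when $\varepsilon\le\delta$. So (5.1) and weak lower semicontinuity give

$$J^\delta(x)+\tilde J(y)\le\langle x(\tau),y(\tau)\rangle .$$

As $\delta\searrow0$, $J^\delta(x)$ increases to $J(x)$ by monotone convergence. Lemma 5.1 now applies. □

**Proof of Theorem 2.3.** Let $S$ be the set of terminal points of Hamiltonian trajectories on $[0,\tau]$ with $y(0)\in\partial g(x(0))$. By Lemma 5.1,

$$V_\tau(\xi)+\tilde V_\tau(\eta)\ge\langle\xi,\eta\rangle\quad\text{for all }\xi,\eta,\qquad\text{with equality on }S .$$

Hence every $(\xi,\eta)\in S$ satisfies

$$\eta\in\partial V_\tau(\xi),\qquad \xi\in\partial\tilde V_\tau(\eta)\cap\partial V_\tau^*(\eta),\qquad \tilde V_\tau(\eta)=V_\tau^*(\eta)\in\mathbb R.\tag{5.2}$$

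(a) Sufficiency is contained in (5.2). Conversely, let $\eta\in\partial V_\tau(\xi)$ and $u=\xi+\eta$. Proposition 5.2 provides $(\xi',\eta')\in S$ with $\xi'+\eta'=u$. Both $\xi$ and $\xi'$ minimize $V_\tau+\frac12|\cdot-u|^2$, so $(\xi,\eta)=(\xi',\eta')\in S$.

(b) Given any $u$, take $(\xi,\eta)\in S$ with $\xi+\eta=u$. By (5.2), $\tilde V_\tau$ is proper, and

$$e_1\tilde V_\tau(u)=\tilde V_\tau(\eta)+\tfrac12|\xi|^2=e_1V_\tau^*(u).$$

Taking conjugates of the two envelopes gives $\tilde V_\tau^*=V_\tau^{**}=V_\tau$. Since $\tilde V_\tau$ is proper, lsc and convex, also $\tilde V_\tau=V_\tau^*$. □

## References

1. R. T. Rockafellar and P. R. Wolenski, "Convexity and duality in Hamilton-Jacobi theory," IIASA Interim Report IR-98-057, 1998. See also "Convexity in Hamilton-Jacobi theory I: dynamics and duality," SIAM J. Control Optim. 39 (2000), 1323–1350. Theorem numbers refer to the report.
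2. R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.
3. R. T. Rockafellar, "Generalized Hamiltonian equations for convex problems of Lagrange," Pacific J. Math. 33 (1970), 411–428.
4. R. T. Rockafellar, "Existence and duality theorems for convex problems of Bolza," Trans. Amer. Math. Soc. 159 (1971), 1–40.
5. R. T. Rockafellar, "Semigroups of convex bifunctions generated by Lagrange problems in the calculus of variations," Math. Scand. 36 (1975), 137–158.
6. J. Deride, C. Hermosilla and M. Solla, "Subgradient evolution of value functions in discrete-time optimal control," arXiv:2402.00289, 2024.
7. J.-P. Penot, "Hamilton-Jacobi theory in the calculus of variations under partial convexity assumptions on the Lagrangian," J. Convex Anal. 32 (2025), 653–660.
8. E. N. Barron and R. Jensen, "Semicontinuous viscosity solutions for Hamilton-Jacobi equations with convex Hamiltonians," Comm. Partial Differential Equations 15 (1990), 1713–1742.
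9. H. Frankowska, "Lower semicontinuous solutions of Hamilton-Jacobi-Bellman equations," SIAM J. Control Optim. 31 (1993), 257–272.
10. G. Dal Maso and H. Frankowska, "Value functions for Bolza problems with discontinuous Lagrangians and Hamilton-Jacobi inequalities," ESAIM Control Optim. Calc. Var. 5 (2000), 369–393.
11. V. Barbu and T. Precupanu, *Convexity and Optimization in Banach Spaces*, 4th ed., Springer, 2012.
12. R. T. Rockafellar and R. J-B Wets, *Variational Analysis*, Springer, 1998.
13. F. H. Clarke, Yu. S. Ledyaev, R. J. Stern and P. R. Wolenski, *Nonsmooth Analysis and Control Theory*, Springer, 1998.
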